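# Faster Exact Ranking of Hypotheses in Inference Models with Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ hypotheses is true and causes one of $m$ observations, according to a known table of conditional probabilities. Having seen the observation, we test the hypotheses in an order of our choice and pay a cost that is monotone in the rank of the true one. Damaschke showed that a randomized strategy with minimum worst-case expected cost, and with at most $n$ rankings per observation, can be obtained from a linear program with $mn^2$ variables. We give an exact Las Vegas algorithm for tables given by $B$-bit counts and for $B$-bit integer costs. On a RAM with $O(B)$-bit words, where $2^B>m,n$, its expected time is $O(mn^2)+\mathrm{poly}(n,B)$ for arbitrary monotone costs. The first term drops to $O(mn\log n)$ for tests of unit cost, and to $O(mn)$ if a fixed number of hypotheses is to be selected. Thus, when $m$ exceeds a sufficiently large polynomial in $n$ and $B$, these two cases take no longer than sorting the rows of the table and reading the table, respectively. The computed strategy uses at most $m+n-1$ rankings in total. This number is best possible for every nonconstant cost sequence and every $m\ge2$.

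**Keywords:** probabilistic inference, ranking, mixed strategy, linear programming, random sampling, central path

## 1 Problem Statement

We consider the inference model of Damaschke [5]. Exactly one of the hypotheses $j=1,\dots,n$, the *target*, is true. It causes exactly one of the observations $k=1,\dots,m$, namely observation $k$ with a known probability $p_{kj}$. A Searcher sees $k$ and ranks the hypotheses. If the target gets rank $r$, the Searcher pays $c_r$, where $c_1\le\dots\le c_n$. No distribution of targets is given.

A *strategy* $x$ specifies the probability $x_{\pi k}$ of answering observation $k$ with ranking $\pi$. Let $r(j,\pi)$ be the rank of $j$ in $\pi$. The expected cost for target $j$ is

$$C_j(x)=\sum_k\sum_\pi x_{\pi k}\,p_{kj}\,c_{r(j,\pi)}.$$

**Search Cost Minimization.** Given the $p_{kj}$ and the $c_r$, find a strategy that attains $u^*=\min_x\max_j C_j(x)$.

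Two cost sequences motivate the problem in [5]. Sequential tests of unit cost give $c_r=r$. In **Selecting Hypotheses**, the first $g$ ranks cost 0 and all others cost 1. By the *total number of rankings* of a strategy we mean the number of pairs $(\pi,k)$ with $x_{\pi k}>0$.

We assume that the table is given by counts, as it is when estimated from data. That is, $p_{kj}=a_{kj}/N_j$ with integers $a_{kj}\ge0$ and $N_j=\sum_k a_{kj}$. The costs are nonnegative integers that are not all equal, so $n\ge2$. Let $H=2^B$ be a power of two larger than $m$, $n$, $c_n$ and all $N_j$. Every rational instance can be brought into this form in polynomial time, although clearing denominators may increase $B$. Time is measured on a RAM with $O(B)$-bit words, the usual arithmetic and bit operations, and random words. Subtracting $c_1$ from all costs, we assume $c_1=0$.

Put $\Delta_r=c_{r+1}-c_r$, and let $P$ be the number of pairs of ranks with different costs. Our main result, Theorem 4, computes an exactly optimal strategy with at most $m+n-1$ rankings in total, in the following expected time.

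| Costs | Expected time |
|---|---|
| arbitrary monotone | $O(mP)+\mathrm{poly}(n,B)$, where $P\le\binom n2$ |
| selecting $g$ hypotheses | $O(mg(n-g))+\mathrm{poly}(n,B)$ |
| strictly increasing with $c_n/\min_r\Delta_r\le\mathrm{poly}(n)$, such as unit-cost tests | $O(mn\log n)+\mathrm{poly}(n,B)$ |

The main theorem of [5] solves a linear program (LP) with $mn^2$ variables and guarantees at most $n$ rankings for each observation. Our leading term never exceeds the time to write that LP down, and it has no factor depending on $B$. For Selecting Hypotheses with fixed $g$ or fixed $n-g$, it is the size of the table. The additive polynomial has a high degree, so the gain in speed concerns tall tables, with $m$ at least a large polynomial in $n$ and $B$. This range is natural for the model: an observation describes everything that is seen, and $f$ binary symptoms already allow $2^f$ observations.

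Section 2 explains the idea and discusses earlier work. Section 3 derives the main theorem from a lemma that supplies suitable weights for the hypotheses. Section 4 constructs these weights. Section 5 shows that the number of rankings cannot be reduced, and Section 6 lists open questions.

## 2 Illustrations and Discussion

Take the table from [5] with rows $(1,\frac12,0)$ and $(0,\frac12,1)$, and costs $0,1,2$. Give the hypotheses the weights $y=(1,2,1)$. The weighted cost $\sum_jy_jC_j(x)$ is minimized by sorting each row by decreasing $y_jp_{kj}$. The minimum is 2 and the total weight is 4, so $u^*\ge\frac12$. In both rows the two largest products are equal. Breaking these ties by a fair coin gives cost $\frac12$ for every target, which is therefore optimal. This strategy has $m+n-1=4$ rankings.

In general, too, the task is to find $n$ good weights, and randomization is needed only where they produce ties. Trying out one weight vector costs a pass over the table. We want to try polynomially many of them without paying for these passes.

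A sample of the rows alone is not enough, since a rare row may carry large probabilities, and the importance of an entry depends on the unknown weights. We therefore start with tiny weights and double their sum in every round. While the contribution of an entry is small, sampling estimates it well enough. When it becomes large, we compute it once and record the comparisons on which the result depends. The key fact is that only few large contributions can ever change again (Lemma 5). So, for each pair of hypotheses, we keep the rows whose comparisons are closest to failing. These rows act as guards: any other recorded comparison could fail only if all its guards failed too, and there are too many of them for that.

We close this section with related literature. The existence of an optimal strategy with at most $m+n$ rankings in total is noted in [5, Section 6], where its efficient computation is left open. That question alone has a short answer, by the vertex computation in our proof of Theorem 4. The same section asks for an algorithm faster than generic linear programming, which is our main concern.

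Hellerstein, Lidbetter and Pirutinsky [9] solve search games by the ellipsoid method with a best-response oracle. In our problem an oracle call is a pass over the table. The cutting-plane method of [11] needs $O(n)$ calls per bit of accuracy, and the standard rounding to an exact optimum uses $O(nB)$ bits. This gives $O(n^2B)$ passes. The algorithm of Cslovjecsek et al. [4] for block-structured LPs is nearly linear in $m$, but with a factor exponential in $n$. The recent method of Jiang, Li, Sidford and Zhang [12] minimizes sums of two-variable convex functions and solves generalized flow problems to high accuracy. For $c_r=r$ the dual of our problem is such a sum, but it has $\Theta(mn^2)$ terms. A flow formulation for general costs has at least $m$ nodes, and their bound then grows like $m^{3/2}$. Strongly polynomial algorithms are known for generalized flow maximization [13] and have recently been announced for all LPs [17]. Their bounds are superlinear in $m$. We do not claim that our algorithm is strongly polynomial.

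The closest result in spirit is due to Tokuyama and Nakano [16]. They solve the transportation problem with $m$ sources and $n$ sinks in randomized time $O(mn)$, if $m$ is polynomially larger than $n$ and the supplies have polynomially bounded ratios. There a supply has the same size wherever it is sent. Here a row is ranked rather than assigned, and its size $p_{kj}$ depends on $j$.

Several ingredients are borrowed. Our weights follow an approximate central path, as in interior point methods. That large quantities stay fixed once the remaining imbalance is small is the principle behind abundant arcs in flow algorithms [14, 13]. Combining a sample with the exact treatment of a few critical items goes back to [7, 3, 16, 15], and dual weights are learned from a sample in [6].

## 3 Efficient Solution with $m+n-1$ Rankings

We first remove degeneracy by a perturbation of the usual lexicographic kind. Let

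$$\varepsilon=H^{-6n-7},\qquad \eta=\varepsilon/H^2,\qquad q_{kj}=p_{kj}(1+k\eta^j).$$

The *load* that observation $k$ puts on hypothesis $j$ under ranking $\pi$ is

$$\ell_{kj}(\pi)=q_{kj}\,c_{r(j,\pi)}=q_{kj}\sum_{r<r(j,\pi)}\Delta_r. \tag{1}$$

Write $\ell_{kj}(x)=\sum_\pi x_{\pi k}\ell_{kj}(\pi)$ and $L_j(x)=\sum_k\ell_{kj}(x)$. Then $C_j(x)\le L_j(x)\le C_j(x)+\varepsilon$.

A *weight vector* is a vector $y\in\mathbb R^n$ with positive entries, and $|y|$ is their sum. The *value* of $j$ in observation $k$ is $y_jq_{kj}$. A ranking for $k$ is *$y$-sorted* if it lists the hypotheses by nonincreasing value. A strategy is $y$-sorted if it uses only such rankings. By the rearrangement inequality, every $y$-sorted strategy attains $F(y)=\min_x\sum_jy_jL_j(x)$. An average is at most a maximum, so

$$F(y)/|y|\le u^*+\varepsilon. \tag{2}$$

Observation $k$ is *tied* at $y$ if two hypotheses have the same positive value in $k$. If $k$ is not tied, all its $y$-sorted rankings yield the same loads.

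**Lemma 1** *At every weight vector, at most $n-1$ observations are tied.*

*Proof.* Otherwise take $n$ tied observations, and for each draw an edge between two hypotheses of equal positive value. This multigraph contains a cycle $j_1,\dots,j_l$, $l\ge2$, where observation $k_i$ joins $j_i$ and $j_{i+1}$ (indices modulo $l$). Multiplying the $l$ equations and cancelling the $y_j$ and $N_j$ gives

$$\prod_i a_{k_ij_i}(1+k_i\eta^{j_i})-\prod_i a_{k_{i-1}j_i}(1+k_{i-1}\eta^{j_i})=0.$$

The left-hand side is an integer polynomial in $\eta$, and it is not the zero polynomial. Indeed, if both products have the same constant term $A>0$, then for the smallest $j_i$ the coefficient of $\eta^{j_i}$ is $A(k_i-k_{i-1})\ne0$. The absolute values of all coefficients sum to at most $2H^{2n}<1/\eta$. Hence the lowest nonzero term outweighs the others, a contradiction. $\diamond$

The numbers $q_{kj}$ are long, but we rarely need to write them out.

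**Lemma 2** *For $i\ne j$, the ratios $q_{ki}/q_{kj}$ of the observations with $q_{ki},q_{kj}>0$ are distinct, and any two can be compared in $O(1)$ time. If $y$ has $\mathrm{poly}(n,B)$ bits, then after $\mathrm{poly}(n,B)$ preprocessing any two values within an observation can be compared in $O(1)$ time. A sum $\sum_kq_{kj}d_k$ with integers $0\le d_k\le c_n$ can be maintained in $O(1)$ time per change of a term.*

*Proof.* Up to the factor $N_j/N_i$, the ratio is $(a_{ki}/a_{kj})f(k)$, where $f(k)=(1+k\eta^i)/(1+k\eta^j)$ is strictly monotone in $k$. The factor $f(k)$ changes the fraction by at most $\varepsilon$, whereas distinct fractions differ by at least $H^{-2}$. So we compare the fractions first and the indices $k$ second.

Comparing two positive values means comparing $(a_{ki}/a_{kj})f(k)$ with $\zeta=y_jN_i/(y_iN_j)$. If $\zeta>2H$, the answer is always the same. Otherwise round $\zeta$ to a nearest multiple $\bar\zeta$ of $H^{-4}$. If $a_{ki}/a_{kj}$ differs from $\bar\zeta$ by at least $H^{-3}$, comparing it with $\bar\zeta$ suffices. At most one fraction with denominator at most $H$ is closer, and we find it in advance by continued fractions. For this fraction the answer is monotone in $k$, and we find the switching point in advance by binary search.

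For the last claim, store the two integers $\sum_ka_{kj}d_k$ and $\sum_kka_{kj}d_k$. $\diamond$

We call $y$ *centered* if there are a $y$-sorted strategy $x$ and a number $u$ with

$$\forall j:\quad \tfrac12\le y_j\,(u-L_j(x))\le4. \tag{3}$$

For strictly increasing costs, let $\kappa=\lceil c_n/\min_r\Delta_r\rceil$. The next lemma carries the main work.

**Lemma 3** *A randomized algorithm computes a weight vector $y$ with $\mathrm{poly}(n,B)$ bits and $|y|\ge4n/\varepsilon$ that is centered with probability at least $\frac12$. Its expected time is*

*(a) $O(mP)+\mathrm{poly}(n,B)$ for arbitrary monotone costs;*

*(b) $O(mn\log n)+\mathrm{poly}(n,B,\kappa)$ for strictly increasing costs.*

Its proof occupies Section 4. We first show how it yields an exact optimum for the unperturbed table.

**Theorem 4** *For instances of Search Cost Minimization given as in Section 1, a Las Vegas algorithm computes an optimal strategy with at most $m+n-1$ rankings in total. Its expected time is $O(mP)+\mathrm{poly}(n,B)$ for arbitrary monotone costs, and $O(mn\log n)+\mathrm{poly}(n,B,\kappa)$ for strictly increasing costs.*

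Every observation needs one ranking. So the strategy has at most $n$ rankings for each observation, as in [5], and it is deterministic for all but at most $n-1$ observations.

*Proof.* Call $r$ a *step* if $\Delta_r>0$, and let $d$ be the number of steps. Each rank differs in cost from at least $d$ others, so $nd\le2P$.

Compute $y$ by Lemma 3. Call an observation *open* if, for some step $r$, its $r$th and $(r+1)$st largest values are equal and positive. By Lemma 1, the number $f$ of open observations is less than $n$. For each other observation, fix a ranking whose first $r$ hypotheses have the $r$ largest values, for every step $r$. On the hypotheses with $p_{kj}>0$ it has the same costs as every $y$-sorted ranking. Per observation, this takes time $O(nd)$ by linear-time selection [2] with ties broken by index, or $O(n\log n)$ by sorting. The same pass yields $F(y)$.

Now optimize over the open observations only, using the original $p_{kj}$. Let $u^\circ\ge u^*$ be the optimum. As in [5], this is an LP with one doubly stochastic matrix for each open observation. The fixed rankings only contribute constants, so the LP has size $\mathrm{poly}(n,B)$. Birkhoff's decomposition [1] turns its solution into $\mathrm{poly}(n)$ rankings.

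Next minimize $u$ once more, with the probabilities of just these rankings as further variables, and take an optimal vertex. Besides nonnegativity there are $f$ equations and $n$ constraints $C_j\le u$. A vertex has at least as many binding constraints as there are variables, and $u$ is one of the variables. Hence at most $f+n-1$ probabilities are positive. With the fixed rankings, we have at most $m+n-1$ in total.

We accept this strategy if

$$u^\circ\le F(y)/|y|+\varepsilon, \tag{4}$$

and start again otherwise. Suppose that $y$ is centered, with $x$ and $u$ as in (3). On observations that are not open, $x$ has the costs of our fixed rankings. Thus

$$u^\circ\le\max_jL_j(x)\le u\le\frac{F(y)+4n}{|y|},$$

and (4) holds. The expected number of attempts is therefore at most two.

It remains to show that an accepted strategy is optimal. By (2) and (4), $u^\circ\le u^*+2\varepsilon$. Each of $u^*$ and $u^\circ$ is the optimum of an LP that mixes deterministic strategies $x$ with probabilities $\lambda_x$, subject to $\sum_x\lambda_x=1$ and $\sum_x\lambda_xN_jC_j(x)\le N_ju$ for all $j$. These $n+1$ constraints have integer coefficients of absolute value at most $H^2$. By Cramer's rule, both optima have denominators at most $(n+1)!\,H^{2(n+1)}\le H^{3(n+1)}$. If they were different, they would differ by at least $H^{-6n-6}>2\varepsilon$. Hence $u^\circ=u^*$. $\diamond$

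## 4 Construction of the Weights

We now prove Lemma 3. We first show that two centered vectors agree on almost all important ranking decisions. Then we describe the algorithm, prove its invariants, and bound its running time.

A *weighted instance* has loads $o_j+\sum_k\omega_k\ell_{kj}(x)$, with constants $o_j$ and multiplicities $\omega_k\ge0$. A vector is centered in such an instance if (3) holds for these loads. The *full instance* has $o_j=0$ and $\omega_k=1$.

Let $\theta_{kr}(y)$ be the $r$th largest value in observation $k$. If $k$ is not tied at $y$ and $\theta_{kr}(y)>0$, then all $y$-sorted rankings have the same set $T_{kr}(y)$ on their first $r$ ranks. In this situation we say that $z$ *breaks* $T_{kr}(y)$ if no $z$-sorted ranking for $k$ has this set on its first $r$ ranks.

**Lemma 5** *Let $y$ and $z$ be centered in the same weighted instance, with $|y|\le|z|$.*

*(i) For all $j$ we have $y_j/(16n)\le z_j\le 8n(1+|z|/|y|)\,y_j$.*

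*(ii) Let $W$ be a set of observations not tied at $y$. Suppose that each $k\in W$ has a rank $r_k<n$ such that $\theta_{kr_k}(y)>0$ and $z$ breaks $T_{kr_k}(y)$. Then*

$$\sum_{k\in W}\omega_k\,\Delta_{r_k}\,\theta_{kr_k}(y)\le8n^2.$$

*Proof.* In this proof, $L_j$ denotes the loads of the weighted instance. Let $(x,u)$ and $(x',u')$ satisfy (3) for $y$ and $z$, respectively. Put $s_j=u-L_j(x)$ and $s'_j=u'-L_j(x')$. Since $x$ minimizes the $y$-weighted load and $x'$ minimizes the $z$-weighted load,

$$0<\sum_jy_js'_j\le4n+|y|(u'-u),\qquad 0<\sum_jz_js_j\le4n+|z|(u-u').$$

It follows that $u-u'\le4n/|y|$ and $u'-u\le4n/|z|$. Substituting back, the first sum is at most $8n$ and the second is at most $4n(1+|z|/|y|)$. Together with $s'_j\ge1/(2z_j)$ and $s_j\ge1/(2y_j)$, this gives (i).

Moreover, $L_j(x')-L_j(x)\le u'-L_j(x)\le s_j+4n/|z|$. So every set $S$ of hypotheses satisfies

$$\sum_{j\in S}y_j\,(L_j(x')-L_j(x))\le8n. \tag{5}$$

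Let $\rho_j=z_j/y_j$, and consider the $n$ sets $S_l=\{j:\rho_j\le\rho_l\}$. For each $k$, draw rankings $\pi$ from $x$ and $\pi'$ from $x'$. For each $r<n$, equally many hypotheses leave and enter the first $r$ ranks when $\pi$ is replaced with $\pi'$. Match them into pairs $(h,i)$, where $h$ leaves and $i$ enters. Write $v_j=y_jq_{kj}$. By (1), the left-hand side of (5) is the expected sum, over all $k$, $r$ and pairs, of the terms

$$\omega_k\Delta_r\,\big(v_h\,[h\in S]-v_i\,[i\in S]\big). \tag{6}$$

As the two rankings are sorted, $v_h\ge v_i$ and $\rho_hv_h\le\rho_iv_i$. If $v_i>0$, this implies $\rho_h\le\rho_i$, so every $S_l$ that contains $i$ also contains $h$. Hence all terms (6) are nonnegative for $S=S_l$, which is trivially true also when $v_i=0$.

For $k\in W$ and $r=r_k$ there is always at least one pair. It satisfies $v_h\ge\theta_{kr}(y)>0$, and $v_h>v_i$ because $k$ is not tied. Thus $\rho_h<\rho_i$, and for $S=S_h$ its term is at least $\omega_k\Delta_r\theta_{kr}(y)$. Summing (5) over $S_1,\dots,S_n$ proves (ii). $\diamond$

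**The algorithm.** In case (a) of Lemma 3, put $\kappa=1$ in what follows. We use the parameters

$$K=256n^2,\qquad \tau=1/\lceil m^{2/3}\rceil,\qquad \Lambda=K^2/\tau,\qquad \beta=\kappa K^3\tau,$$

$$M=\lceil80n^2B\beta^2m^2\rceil,\qquad \gamma=H^{-3},\qquad R=(6n+11)B.$$

Let $\varphi$ be the concave piecewise linear function that interpolates $\log_2$ at the integer powers of two. Every supergradient $\sigma$ of $\varphi$ at a point $\xi>0$ satisfies $1\le\xi\sigma\le2$.

Every observation is *ordinary* at first and may later become a *guard*, which it then remains. An ordinary observation $k$ has *booked loads* $b_{kj}$, initially zero. We start from $y^0=(\gamma,\dots,\gamma)$. Round $t=0,\dots,R-1$ has five stages.

1. *Estimate.* Let $\hat y_j$ be $\max_{t'\le t}y^{t'}_j$ rounded down to a power of two. Let $\hat p_{kj}$ be $p_{kj}$ rounded likewise, with zero remaining zero. The *estimates* $e_{kj}=\hat y_j\hat p_{kj}$ are kept implicitly. They never decrease.

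2. *Book.* Apply procedure A or B below, in case (a) or (b) respectively, to the ordinary observations. The procedure updates booked loads and *files* comparisons $(k,i,j)$, each with $y^t_iq_{ki}\ge y^t_jq_{kj}>0$.

3. *Appoint guards.* For each ordered pair $(i,j)$, list the comparisons $(k,i,j)$ filed in this round. The $\Lambda$ observations in the list with the smallest ratios $q_{ki}/q_{kj}$ become guards. If the list is shorter, all of them do.

4. *Sample.* Draw $M$ observations independently and uniformly from all $m$. The *reduced instance* has loads
$$\tilde L_j(x)=\sum_{k\text{ guard}}\ell_{kj}(x)+\sum_{k\text{ ordinary}}b_{kj}+\frac mM\sum_{\text{ordinary draws }k}\big(\ell_{kj}(x)-b_{kj}\big).$$
It is a weighted instance in which the guards have multiplicity 1.

5. *Move.* Let $\tilde F(z)=\min_x\sum_jz_j\tilde L_j(x)$. Choose $y^{t+1}$ as a maximizer of
$$\tilde F(z)+\sum_j\varphi(z_j)\quad\text{subject to}\quad |z|=2^{t+1}n\gamma\ \text{ and }\ z_j\ge\gamma\text{ for all }j. \tag{7}$$

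The output is $y^R$, and $|y^R|=nH^{6n+8}\ge4n/\varepsilon$.

*Procedure A.* Observation $k$ keeps the hypotheses in an array divided into blocks, initially one block. A step $r$ is *due* as soon as at least $r$ hypotheses $j$ have $\Delta_re_{kj}\ge\tau$. When this first happens, split the block containing positions $r$ and $r+1$ between these positions, moving its members of larger value at $y^t$ to the front part. File $(k,i,j)$ for all $i$ in the front part and $j$ in the rear part with $q_{ki},q_{kj}>0$. Then add $\Delta_rq_{kj}$ to $b_{kj}$ for all $j$ behind position $r$ in the array.

*Procedure B.* Let $\Delta=\min_r\Delta_r$. Observation $k$ keeps an ordered *chain* of hypotheses, initially empty. As soon as $\Delta e_{kj}\ge\tau$, insert $j$ into the chain according to its value at $y^t$, with larger values first. File its comparisons with its at most two neighbors. After all insertions of the round, *book* each $j$ that has reached $\Delta e_{kj}\ge K^2\tau$ for the first time, by setting $b_{kj}=q_{kj}c_r$, where $r$ is its position in the chain.

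Neither procedure files a comparison twice, and always $0\le b_{kj}\le q_{kj}c_n$.

**Invariants.** A vector $z$ is *near* in round $t$ if $y^t_j/(16n)\le z_j\le24n\,y^t_j$ for all $j$. It is *admissible* in round $t$ if it is near and satisfies $z_iq_{ki}>z_jq_{kj}$ for every comparison $(k,i,j)$ filed so far whose observation is still ordinary after stage 3.

We call the run *sound up to $t$* if the following two conditions hold.

- Each of $y^0,\dots,y^t$ satisfies (3) in the full instance, even with the bounds $\frac34$ and $\frac{13}4$.
- For every $t'<t$, the vector $y^{t'+1}$ is admissible in round $t'$.

Every run is sound up to 0: take $u=2/\gamma$ and note that $0\le L_j\le2H$.

If the run is sound up to $t$, Lemma 5(i) gives $y^t_j/2\le\hat y_j\le16n\,y^t_j$. Also $\hat p_{kj}\le q_{kj}\le4\hat p_{kj}$. Hence, in round $t$,

$$e_{kj}/K\le z_jq_{kj}\le Ke_{kj}\qquad\text{for all }k,j\text{ and all near }z. \tag{8}$$

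**Lemma 6** *If the run is sound up to $t$, the following holds after stage 3 of round $t$.*

*(i) The vector $y^t$ is admissible.*

*(ii) If $z$ is admissible, $k$ is ordinary and $\pi$ is a $z$-sorted ranking for $k$, then $0\le z_j(\ell_{kj}(\pi)-b_{kj})\le\beta$ for all $j$.*

*(iii) Let $(k,i,j)$ be filed in round $t'\le t$, where $k$ is not tied at $y^{t'}$. Then there is an $r<n$ with $\Delta_r\theta_{kr}(y^{t'})\ge\tau/K$ such that $T=T_{kr}(y^{t'})$ contains $i$ but not $j$. If $y^t$ does not break $T$, then also $\Delta_r\theta_{kr}(y^t)\ge\tau/K$.*

*Proof.* For (i), comparisons from earlier rounds hold by soundness. Let $(k,i,j)$ be filed in round $t$, with $k$ still ordinary. Some guard in the same list has a strictly smaller ratio, and its comparison holds weakly at $y^t$. So the comparison of $k$ holds strictly.

*Procedure A.* We claim that, while $k$ is ordinary, the blocks are in nonincreasing order of the current values, and all hypotheses outside the last block have $q_{kj}>0$. A split preserves the order. It also preserves positivity, since a step $r$ can be due only if at least $r$ values are positive. Thus, whenever $i$ lies in an earlier block than $j$, either $(k,i,j)$ has been filed or $q_{ki}>0=q_{kj}$. Consequently every admissible vector orders the blocks strictly. By soundness, this carries the claim from one round to the next.

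A ranking $\pi$ as in (ii) therefore respects the blocks. So $b_{kj}$ is exactly the part of (1) that belongs to due steps. If a step $r$ is not due, one of the first $r$ hypotheses $h$ in $\pi$ has $\Delta_re_{kh}<\tau$. By (8), every $j$ behind rank $r$ then has $\Delta_rz_jq_{kj}\le K\tau$. Summing over $r$ gives the bound $nK\tau\le\beta$, which proves (ii).

For (iii), take the step $r$ whose split filed the comparison. After that split, the first $r$ positions hold the $r$ largest values at $y^{t'}$, including $i$ and excluding $j$. From round $t'$ on, at least $r$ hypotheses $h$ have $\Delta_re_{kh}\ge\tau$. Both inequalities follow from (8).

*Procedure B.* The comparison between any two consecutive members of the chain has been filed. Hence every admissible vector orders the chain strictly. By soundness, the chain is correctly sorted whenever an insertion takes place.

By (8), at a near vector a booked hypothesis has value at least $K\tau/\Delta$, while a hypothesis outside the chain has a smaller value. This has two consequences. First, the position of a booked hypothesis does not change. Indeed, a hypothesis inserted in a later round $t'$ was outside the chain in round $t'-1$, in which $y^{t'}$ was near. Second, this position is its rank in every ranking $\pi$ as in (ii). Thus $\ell_{kj}(\pi)=b_{kj}$ for booked $j$. Every other $j$ has $b_{kj}=0$ and $z_j\ell_{kj}(\pi)\le c_nK^3\tau/\Delta\le\beta$. This proves (ii).

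For (iii), let $r$ be the rank of $i$ at $y^{t'}$. Then $i\in T$ and $j\notin T$. Whenever a sorted ranking has $T$ on its first $r$ ranks, $\theta_{kr}$ is at least the value of $j$. Since $j$ has been inserted, (8) shows that this value is at least $\tau/(K\Delta)$ at both $y^{t'}$ and $y^t$. Finally, $\Delta_r\ge\Delta$. $\diamond$

**Lemma 7** *Given any history of the rounds before $t$ for which the run is sound up to $t$, it is sound up to $t+1$ with probability at least $1-1/(2R)$.*

*Proof.* We first show that, with the stated probability,

$$z_j\,|\tilde L_j(x)-L_j(x)|\le\tfrac14\quad\text{for all admissible }z\text{, all }z\text{-sorted }x\text{ and all }j. \tag{9}$$

The admissible vectors are determined before the sample is drawn. By linearity, it suffices to consider deterministic $x$. We identify strategies that have the same loads $\ell_{kj}$ for all $k,j$, and count the resulting classes. The outcomes of all comparisons of values are determined by the position of each $z_j/z_i$ among at most $m$ ratios. This gives at most $(2m+1)^{n^2}$ patterns. By Lemma 1, each pattern allows at most $(n!)^n$ classes. So there are at most $H^{3n^2}$ classes in all.

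Fix $j$ and a deterministic $x$ that is sorted for some admissible vector. Let $D$ be the maximum of $\ell_{kj}(x)-b_{kj}$ over the ordinary $k$. By Lemma 6(ii), these differences lie in $[0,D]$, and $z_jD\le\beta$ for every admissible $z$ for which $x$ is sorted. If $D=0$ or no observation is ordinary, there is no error. Otherwise, count a drawn guard as 0. Then $\tilde L_j(x)-L_j(x)$ is $m$ times the deviation of the mean of $M$ independent variables in $[0,D]$ from its expectation. By Hoeffding's inequality [10], this deviation exceeds $\delta$ in absolute value with probability at most $2\exp(-2M\delta^2/D^2)$. For $\delta=D/(4\beta m)$, the bound is at most $2H^{-10n^2}$. Thus (9) fails with probability at most $2nH^{-7n^2}$. This is at most $1/(2R)$, because $4nR\le48n^2B\le H^6$.

From now on assume (9), and write $z=y^{t+1}$. By soundness, Lemma 6(i) and (9), the vector $y^t$ is centered in the reduced instance.

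Next we show the same for $z$. The supergradients of $\tilde F$ at $z$ are the vectors $\tilde L(x')$ with $z$-sorted $x'$. So the optimality conditions for (7) provide a $z$-sorted $x'$ and a number $u'$ such that

$$s_j:=u'-\tilde L_j(x')=\sigma_j+\nu_j.$$

Here $\sigma_j$ is a supergradient of $\varphi$ at $z_j$, and $\nu_j\ge0$ vanishes unless $z_j=\gamma$. Hence $z_js_j\ge1$ for all $j$, and $z_js_j\le2$ if $z_j>\gamma$. Some $h$ has $z_h>\gamma$, and all loads satisfy $|\tilde L_j|\le2H+2mH\le2H^2$. For $z_j=\gamma$ we therefore get $s_j\le s_h+4H^2\le3/\gamma$. Altogether,

$$\forall j:\quad 1\le z_j\,(u'-\tilde L_j(x'))\le3. \tag{10}$$

Thus $z$ is centered in the reduced instance. Since $|z|=2|y^t|$, Lemma 5(i) shows that $z$ is near.

Suppose that $z$ is not admissible. Then $z_iq_{k_0i}\le z_jq_{k_0j}$ for a comparison $(k_0,i,j)$ filed in some round $t'\le t$, where $k_0$ is still ordinary. In that round, the list of $(i,j)$ supplied $\Lambda$ guards $k$ with smaller ratios. All of them satisfy

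$$z_iq_{ki}<z_jq_{kj}. \tag{11}$$

Discard the fewer than $2n$ of these guards that are tied at $y^{t'}$ or at $y^t$. For each remaining guard, take $r$ and $T$ from Lemma 6(iii). There are two kinds.

- The vector $y^t$ breaks $T$. Apply Lemma 5(ii) to $y^{t'}$ and $y^t$ in the full instance. Each such guard contributes at least $\tau/K$, so there are at most $8n^2K/\tau$ of them.
- The vector $y^t$ does not break $T$. Then $\Delta_r\theta_{kr}(y^t)\ge\tau/K$ and $T=T_{kr}(y^t)$. As $i\in T$ and $j\notin T$, (11) shows that $z$ breaks $T$. Apply Lemma 5(ii) to $y^t$ and $z$ in the reduced instance, where guards have multiplicity 1. Again there are at most $8n^2K/\tau$ such guards.

We obtain $\Lambda\le2n+16n^2K/\tau=2n+\Lambda/16$, which is false since $\Lambda\ge K^2$.

Hence $z$ is admissible. Now (9) applies to $z$ and $x'$, and it turns (10) into the bounds $\frac34$ and $\frac{13}4$ in the full instance. $\diamond$

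*Proof of Lemma 3.* By Lemma 7, the run is sound up to $R$ with probability at least $\frac12$, and then $y^R$ is centered. We bound the time without assuming soundness.

Group each column once into at most $B+1$ buckets of equal positive $\hat p_{kj}$. All estimates in a bucket cross a given threshold in the same round. So each round inspects only $\mathrm{poly}(n,B)$ buckets, and we visit an individual entry only when it crosses a threshold. There are $d$ thresholds in procedure A and two in procedure B.

In procedure A, a counter for each observation and step tells when the step is due. By Lemma 2 and linear-time selection, a split with its booking costs $O(n)$, plus $O(1)$ for each pair of positions it separates. Such positions have different costs, and each pair is separated at most once. The total is $O(nd+P)=O(P)$ per observation. In procedure B, we store each chain in a balanced search tree with subtree sizes. This costs $O(n\log n)$ per observation, and at most $2n$ comparisons are filed for it.

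Stage 3 is a selection in each list, and takes time linear in the number of filed comparisons. The sums of booked loads are maintained by Lemma 2. Removing a new guard from them costs $O(n)$.

There are at most $Rn^2\Lambda$ guards. Therefore each reduced instance involves at most $Rn^2\Lambda+M\le m^{2/3}\,\mathrm{poly}(n,B,\kappa)$ observations. With one extra variable for $\tilde F(z)$ and one for each $\varphi(z_j)$, problem (7) is an LP in $2n+1$ variables. Its inequalities have $\mathrm{poly}(n,B)$ bits each, regardless of the earlier weight vectors. They can be separated by sorting the observations of the reduced instance and checking the $O(R)$ relevant pieces of $\varphi$. The ellipsoid method solves an LP given by a separation oracle exactly, with a number of oracle calls and further operations polynomial in the dimension, the length of the objective, and the maximum length of one inequality [8, Theorem 6.4.9]. In particular, $y^{t+1}$ has $\mathrm{poly}(n,B)$ bits, as Lemma 2 requires.

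Over all rounds, stages 4 and 5 thus take expected time $m^{2/3}Q$ for some $Q=\mathrm{poly}(n,B,\kappa)$. Since $m^{2/3}Q\le m+Q^3$, both bounds follow. $\diamond$

## 5 Further Properties of Optimal Solutions

It is asked in [5] whether $n$ rankings can be necessary for an observation, and whether this depends on the costs. Both this bound and our bound on the total are attained for every nonconstant cost sequence.

**Theorem 8** *For every nonconstant monotone integer cost sequence and every $m\ge2$, there is a rational table for which every optimal strategy uses at least $n$ rankings for observation 1, and hence at least $m+n-1$ rankings in total.*

*Proof.* Let $\Pi$ be the convex hull of the permutations of $c=(c_1,\dots,c_n)$. It lies in the hyperplane $A$ of all vectors with coordinate sum $\sum_jc_j$. As $c$ is not constant, $\Pi$ has dimension $n-1$, and the constant vector in $A$ lies in its relative interior.

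For rational $w_1>\dots>w_n>1$, put

$$u=\frac{\sum_jw_jc_j}{\sum_jw_j},\qquad \xi_j=c_j+w_j(u-c_j).$$

Then $\xi\in A$, and $\xi$ tends to the constant vector as all $w_j$ tend to 1. Choose $w$ so that $\xi$ is in the relative interior of $\Pi$ and $u$ differs from all $c_j$. The latter condition excludes only finitely many hyperplanes.

The convex hulls of at most $n-1$ vertices of $\Pi$ are finitely many sets of dimension at most $n-2$. Move $\xi$ slightly within $A$ to a rational point of $\Pi$ outside all of them. Keep $u$, and redefine $w_j=(\xi_j-c_j)/(u-c_j)$. If the move is small enough, $w_1>\dots>w_n>1$ still holds. Moreover, $\xi\in A$ implies $\sum_jw_jc_j=u\sum_jw_j$.

Define $p_{1j}=1/w_j$, and $p_{kj}=(1-1/w_j)/(m-1)$ for $k\ge2$. Use expected costs $\xi$ for observation 1 and the ranking $1,\dots,n$ for all other observations. This strategy has $C_j=u$ for every $j$.

For an arbitrary strategy, observation 1 contributes exactly $\sum_jc_j$ to $\sum_jw_jC_j$. The other observations contribute at least $\sum_j(w_j-1)c_j$. Since the $w_j$ are distinct, equality requires that each of them has the cost vector $c$. Thus $\sum_jw_jC_j\ge u\sum_jw_j$, and $u^*=u$. An optimal strategy must have all $C_j=u$, and cost vector $c$ for all $k\ge2$. This forces the expected cost vector $\xi$ for observation 1, which needs at least $n$ rankings. $\diamond$

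Theorem 4 exceeds the smallest possible total for a given instance by at most $n-1$. Finding that smallest total is hard, by a simple reduction.

**Proposition 9** *It is NP-hard to decide whether an instance has an optimal strategy with only $m$ rankings in total, even for $n=2$.*

*Proof.* Given a Partition instance $a_1,\dots,a_m$ with sum $N$, let $c=(0,1)$ and $p_{k1}=p_{k2}=a_k/N$. Every strategy has $C_1+C_2=1$, and a fair coin shows that $u^*=\frac12$. A strategy with $m$ rankings is deterministic. It is optimal exactly if it splits the $a_k$ into two parts of equal sum. $\diamond$

## 6 Open Questions

**A. Specific questions.** Can the leading term be $O(mn\log n)$ for all monotone costs? The first open case is the selection of $g=n/2$ hypotheses. There the order inside the selected set has no influence on the loads, so Lemma 5 does not protect it, and procedure A files all $g(n-g)$ comparisons.

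Can the dependence on $B$ be removed from the additive term, while the leading term is kept? Our method spends one round on each doubling of the total weight. Also, can the sample in stage 4 be replaced with a deterministic construction at no extra cost?

**B. More general questions.** We have made no attempt to reduce the degree of the additive polynomial. A practical version would need much smaller samples and guard sets. It would also be interesting to extend the method to costs that depend on the hypotheses as well as on their ranks. Lemma 5 uses the fact that every change of a ranking decomposes into exchanges of two hypotheses across a cost step, and some substitute for this would be needed.
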